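# HIDDEN SHIFTS: THE EXACT LIMITS OF CALIBRATED SCORE CONSENSUS UNDER UNKNOWN DEPENDENCE AND ATTACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated consensus defenses estimate a model's pre-attack score from transformed views of an attacked image. They use the distribution of each view's score shift, but not the dependence between views. We determine the smallest mean absolute error that this information can guarantee. For arbitrary shift distributions with finite means, any number of views, and any attack budget, it equals the largest expected shift of random sign that can be hidden in all views at once. Additive consensus rules match this bound, and their penalties come from a linear program whose size is linear in the number of views. For unimodal shifts we evaluate the error in closed form, up to a sharp factor of two. For symmetric log-concave shifts, no rule improves by 23% on the guarantee of one suitably sampled view, however large the bank. With two modes per view, the improvement is unbounded. We also determine how many sampled views are needed to match the full bank.

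## 1 INTRODUCTION

TransDiff (Anonymous, 2027) defends a frozen image-quality metric by treating transformations as noisy measurements of the pre-attack score. It calibrates one shift distribution per transformation and returns the score that agrees best with the transformed views. Its authors report that the full distributions perform better than Gaussian approximations. They also observe that a shift shared by all views cannot be averaged away.

Their analysis gives a sufficient condition for one recovery rule to succeed. It does not identify the best rule, say whether shared shifts are the only obstacle, or measure the value of distribution shape. Answering these questions requires handling unknown dependence. All views come from the same image, and separate calibration says nothing about their joint law.

We solve the minimax problem with exactly this information. The key object is a *hidden shift*: a common displacement of random sign whose magnitude may depend on the rest of the noise. Hidden shifts turn out to be the only obstacle to recovery. They are also abundant. Every collection of unimodal distributions hides a common shift that is as large, at each scale, as the error of the best view at that scale.

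Our contributions are:

- We find the exact minimax error and a matching consensus rule for arbitrary shift distributions and attack budgets (Theorem 1).
- We evaluate this error for unimodal shifts and bound the value of shape independently of the number of views (Theorem 2 and Corollary 1).
- We give calibration and view budgets that suffice to approach the optimum (Theorem 3), and a logarithmic limit for vector scores with independent noise components (Theorem 4).

## 2 RELATED WORK

**Fusion under unknown dependence** Covariance intersection (Julier & Uhlmann, 1997) and its optimality theory (Leonardos & Daniilidis, 2016; Trumpf et al., 2025) use second moments. Our lower bounds apply to nonlinear rules that know the full marginal laws. Interval intersection and voting (Marzullo, 1990; Gasparin & Ramdas, 2024) also tolerate dependence, and the last step of our rule is an interval intersection.

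**Robust aggregation** The closest work is de Oliveira et al. (2026), who study finite decision problems with known marginal experiments and adversarial correlation. With two states and two actions, they show that the best single source is optimal. With more states, they characterize the value through extremal beliefs, which anticipates the two-point structure in Theorem 1. We treat a continuous score, add an attack, and evaluate the resulting value.

**Duality** Additive potentials are standard for problems with fixed marginals (Kellerer, 1984). Matching two-point lower bounds by duality is developed by Donoho & Liu (1991) and Polyanskiy & Wu (2019). Theorem 1 uses both ideas. Chao & Dobriban (2023) study transport-bounded attacks on independent samples.

**Dependent sums** Mao et al. (2019) show, among other results, that every unimodal law on $[0,2]$ with mean one is the law of a sum of two dependent standard uniforms. Lemma 1 is a statement of this kind for arbitrary mixtures of uniforms. It requires only a tail bound on the symmetric difference to be realized.

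## 3 METHOD

### 3.1 THE RECOVERY PROBLEM

Fix a bank of $K$ transformations $\phi$ with weights $q_\phi>0$ summing to one. Their calibrated shift laws $P_\phi$ have finite means. For a pre-attack score $y$, the observations are

$$a_\phi=y+\Delta_\phi+t_\phi ,$$

where $\Delta_\phi$ is the clean shift and $t_\phi$ is the attack shift. A *scenario* with budget $\tau\ge0$ is any joint law of $(\Delta,t)$ such that

$$\Delta_\phi\sim P_\phi\ \text{ for every }\phi,\qquad \mathbb E\sum_\phi q_\phi|t_\phi|\le\tau .$$

This is TransDiff's attack measure, averaged over images. The minimax error is

$$R(\tau)=\inf_T\ \sup_{y\in\mathbb R}\ \sup_{\text{scenarios}}\mathbb E|T(a)-y| ,$$

where $T$ ranges over all measurable, possibly randomized, rules.

### 3.2 CERTIFICATES AND RECOVERY

A *certificate* consists of a number $\lambda\ge1$ and $\lambda q_\phi$-Lipschitz penalties $g_\phi:\mathbb R\to[0,\infty)$ such that

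$$\sum_\phi c_\phi(u)\ge|u|\quad\text{for all }u,\qquad c_\phi(u)=\inf_z\,[g_\phi(z)+g_\phi(z+u)]. \tag{1}$$

The disagreement of a candidate score $v$ is $S(v)=\sum_\phi g_\phi(a_\phi-v)$. Equation (1) gives $S(v)+S(v')\ge|v-v'|$, so $\sup_v[v-S(v)]\le\inf_v[v+S(v)]$. We return the midpoint $\widehat y$ of these two numbers. It satisfies $|\widehat y-v|\le S(v)$ for every $v$. Taking $v=y$ gives

$$|\widehat y-y|\le\sum_\phi g_\phi(\Delta_\phi)+\lambda\sum_\phi q_\phi|t_\phi|. \tag{2}$$

This bound holds for each image, so it also covers shifts that depend on the score. The best guarantee of this form is

$$J(\tau)=\inf_{\text{certificates}}\Big\{\sum_\phi\int g_\phi\,dP_\phi+\lambda\tau\Big\}.$$

### 3.3 COMPUTING THE PENALTIES

Suppose the laws are supported on a finite grid, rescaled to $\{0,\dots,N\}$. With $j,k,u$ ranging over the grid, solve

$$\begin{aligned}\text{minimize}\quad&\sum_{\phi,j}P_\phi(j)\,g_{\phi j}+\lambda\tau\\ \text{subject to}\quad&c_{\phi u}\le g_{\phi j}+g_{\phi k}+\lambda q_\phi|u-(k-j)|,\\ &\textstyle\sum_\phi c_{\phi u}\ge u,\qquad g_{\phi j}\ge0,\qquad\lambda\ge1 .\end{aligned} \tag{3}$$

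Then set $g_\phi(z)=\min_j\{g_{\phi j}+\lambda q_\phi|z-j|\}$. The program has $O(KN)$ variables and $O(KN^3)$ constraints, whereas a joint law has $(N+1)^K$ entries.

## 4 THE LIMITS OF RECOVERY

### 4.1 THE EXACT MINIMAX ERROR

Let $(M,D)$ be an integrable random element of $\mathbb R^K\times[0,\infty)$, and let $\xi$ be an independent uniform sign. Suppose the total error of each view is $M_\phi+\xi D$. Even an observer who is told $M$ and $D$ is then left with two scores that are $2D$ apart. The largest such shift that the attack can afford is

$$H(\tau)=\sup\Big\{\mathbb ED:\ \sum_\phi q_\phi W_1\big(\mathcal L(M_\phi+\xi D),P_\phi\big)\le\tau\Big\},$$

where $W_1$ is the 1-Wasserstein distance.

**Theorem 1** (Exact recovery limit)**.** *For every bank and every $\tau\ge0$,*

$$\boxed{R(\tau)=H(\tau)=J(\tau).}$$

*For laws on a finite grid, this is the value of program (3), and its solution gives a minimax rule.*

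Thus TransDiff's design choice of adding one function of each implied shift loses nothing. The optimal functions are chosen jointly through Eq. (1), and they need not be density estimates. Appendices A.1 and A.2 give the proof.

### 4.2 UNIMODAL SHIFTS

A law is *unimodal* if, apart from a possible atom at its mode, it has a density that is nondecreasing before the mode and nonincreasing after it. Define the miss probability of view $\phi$ at accuracy $r$ by

$$e_\phi(r)=1-\sup_c P_\phi([c-r,c+r]).$$

Let $\mathcal W_\lambda$ be the set of probability vectors $w$ with $w_\phi\le\lambda q_\phi$, and put

$$\Psi(\tau)=\inf_{\lambda\ge1}\Big\{\lambda\tau+\int_0^\infty\min_{w\in\mathcal W_\lambda}\sum_\phi w_\phi e_\phi(r)\,dr\Big\}.$$

**Theorem 2** (Closed form)**.** *If every $P_\phi$ is unimodal, then*

$$\boxed{\Psi(\tau)\le R(\tau)\le2\Psi(\tau).}$$

*Both constants are attained. The upper bound does not require unimodality.*

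Without an attack, $\Psi(0)=\int_0^\infty\min_\phi e_\phi(r)\,dr$. Consensus can therefore use a different best view at each scale, but it gains nothing from averaging noise. Under attack, the best view is replaced by the best fraction $1/\lambda$ of the bank, at a price of $\lambda\tau$.

The lower bound rests on the following construction.

**Lemma 1** (Hiding a shift)**.** *Let $P$ be the law of $C+\rho V$, where $\rho\ge0$ and $V$ is uniform on $[-1,1]$ and independent of $(C,\rho)$. Suppose $D\ge0$ satisfies*

$$\Pr(D>r)\le\Pr(\rho|V|>r)\quad\text{for all }r>0 .$$

*Then $D$ can be coupled with a variable $M$ so that $M+\xi D\sim P$ for an independent uniform sign $\xi$.*

Only a tail inequality is required. One shift can therefore be hidden in any number of different distributions, with no loss depending on their number.

To measure the value of shape, let $b_\phi$ be a median of $P_\phi$, and let $\mu_\phi=\mathbb E|\Delta_\phi-b_\phi|$. Consider drawing a single view $\phi\sim w$ and returning $a_\phi-b_\phi$. For the best probability vector $w$, its error is at most

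$$L(\tau)=\min_w\Big\{\sum_\phi w_\phi\mu_\phi+\tau\max_\phi\frac{w_\phi}{q_\phi}\Big\}.$$

The weighted mean $\sum_\phi w_\phi(a_\phi-b_\phi)$ has the same guarantee. Both rules use only a location and a scale for each view.

**Corollary 1** (The value of shape)**.** *For every $K$ and $\tau$:*

*(a) If the laws are symmetric and unimodal, and the functions $e_\phi$ are totally ordered pointwise, then $R(\tau)=L(\tau)$. When $\tau=0$, the best single view is also minimax for every nonnegative even convex loss.*

*(b) If the laws have symmetric log-concave densities, then $R(\tau)\ge(4\log2-2)L(\tau)\ge0.772\,L(\tau)$.*

*(c) If the laws have log-concave densities, then $R(\tau)\ge L(\tau)/4$.*

Case (a) includes any bank drawn from one symmetric unimodal location-scale family.

Lemma 1 also restricts multimodal banks. The next bound involves the largest Fisher information among the views, where independence would give their sum.

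**Corollary 2** (Smooth shifts)**.** *Suppose the laws have absolutely continuous densities $p_\phi$ with Fisher informations $I_\phi$. Then*

$$R(0)\ge\frac1{2\max_\phi\|p_\phi'\|_1}\ge\frac1{2\sqrt{\max_\phi I_\phi}} .$$

Appendices A.3–A.5 prove these statements.

### 4.3 FINITE CALIBRATION AND SAMPLED VIEWS

Suppose $y$ lies in a known interval $\mathcal Y$ of length $B$, clean shifts lie in $[-B,B]$, and $0<\tau\le B$. Let $\widehat P_\phi$ be the empirical laws from $n$ iid calibration images, rounded to a grid of spacing $h$. Write $\eta=\sum_\phi q_\phi W_1(\widehat P_\phi,P_\phi)$, and solve program (3) for $\widehat P$.

**Theorem 3** (Finite-sample recovery)**.** *We have $\mathbb E\eta\le B/\sqrt n+h/2$, and the solution satisfies $\lambda\le(1+\eta/\tau)R(\tau)/\tau$. Conditionally on calibration, the following hold in every scenario.*

*(a) The full-bank rule has mean absolute error at most $(1+\eta/\tau)^2R(\tau)$.*

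*(b) Let $0<\varepsilon<1$. Draw $m\ge4\lambda\varepsilon^{-2}\log(B/(\varepsilon\tau))$ views iid from $q$ after the attack is fixed. The rule in Appendix A.6 uses only these views and has mean absolute error at most*

$$\frac{1+2\varepsilon}{1-\varepsilon}\,(1+\eta/\tau)^2R(\tau).$$

No assumption on shape is needed. Once $\eta\le\tau$, order $(R(\tau)/\tau)\log(2B/\tau)$ views match the full bank up to a constant. Section 5 shows that this order can be necessary when sampling from $q$.

### 4.4 VECTOR SCORES

For a vector score, log-concave shape can give a gain that grows with the bank. Let $y\in\mathbb R^d$ and $\tau=0$, and let $R_d$ be the minimax expected Euclidean error. A bank of standard Gaussians has $R_d$ of order $\sqrt d$, since all its shifts may coincide.

**Theorem 4** (Logarithmic gain)**.** *Suppose each $P_\phi$ is an orthogonal image of a product of $d$ log-concave densities with unit variance. Then*

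$$R_d\ge\frac1{20}\sqrt{\frac d{\log(8Kd)}} .$$

*For $5\le K\le5^d$, some such bank has $R_d\le7\sqrt{\lceil d/\lfloor\log_5K\rfloor\rceil}$.*

When also $K\ge d$, the largest gain in this class is therefore of order $\sqrt{\log K}$. Appendix A.7 gives the proof.

## 5 EXAMPLES

**Two modes give an unbounded gain.** Let $P_1$ be uniform on $\{\pm1\}$ and $P_2$ uniform on $\{\pm2\}$, with equal weights. Then $R(\tau)=4\tau$ for $\tau\le1/2$.

For the upper bound, take $\lambda=4$ and let $g_\phi$ be twice the distance to the support of $P_\phi$. Condition (1) holds because

$$2\operatorname{dist}(u,\{0,\pm2\})+2\operatorname{dist}(u,\{0,\pm4\})\ge|u| .$$

For the lower bound, take $(M,D)=(0,2)$ with probability $2\tau$. Otherwise take $D=0$ and $M_\phi\sim P_\phi$. By comparison, Gaussian laws with the same means and variances have $R(\tau)\ge\sqrt{2/\pi}$, by Corollary 1(a).

**Different views can serve different scales.** Let $P_1$ be uniform on $[-1,1]$. Let $P_2$ equal zero with probability $1-\alpha$ and be uniform on $[-1/\alpha,1/\alpha]$ otherwise. Then $L(0)=1/2$, while Theorem 2 gives $R(0)\le2\alpha$. Symmetry and unimodality alone therefore do not imply Corollary 1(b).

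**The view budget is tight.** Take $K\ge2$ equal weights, one view with zero shift, and all other shifts uniform on $[-B,B]$. Using the exact view gives $R(\tau)\le K\tau$. Now let the other shifts coincide, apply no attack, and place $y$ at a random endpoint of $\mathcal Y$. If the sample misses the exact view, the two observation laws overlap in mass $1/2$, so the mean error is at least $B/4$. Error at most $2R(\tau)$ thus requires $(1-1/K)^mB/4\le2K\tau$. When $B/\tau\ge64K^2$, this gives

$$m\ge(K-1)\log\frac B{8K\tau}\ge\frac{R(\tau)}{4\tau}\log\frac B\tau .$$

## 6 CONCLUSION

Separate calibration guarantees recovery up to the largest hidden shift, and additive consensus reaches that limit. Shape can be decisive when views have incompatible modes or are accurate at different scales. For scalar log-concave shifts, it is worth at most a constant factor.

The lower bounds are worst-case statements over dependence and over score-level attacks. A particular metric may have more favorable dependence, or may not admit every attack within the budget, so the bounds do not contradict TransDiff's measured gains. We do not claim that the constants in Corollary 1(b) and (c) are sharp. Whether Theorem 4 extends to all isotropic log-concave laws is left open.

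## AI USE STATEMENT

An AI model derived the results and wrote the text.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendix A contains the proofs.

## A PROOFS

### A.1 HIDDEN SHIFTS BOUND EVERY RULE

Equation (2) gives $R\le J$. We show that $H\le R$.

Let $(M,D)$ be feasible for $H(\tau)$. Given $(M,D,\xi)$, draw each $\Delta_\phi$ from an optimal coupling of $P_\phi$ with $M_\phi+\xi D$. Setting $t_\phi=M_\phi+\xi D-\Delta_\phi$ defines a scenario in which $a=M+(y+\xi D)\mathbf 1$.

Fix a rule $T$, condition on its randomness, and write $T_M(z)=T(M+z\mathbf 1)$. Average its error over $y\in[-A,A]$ and substitute $z=y+\xi D$. The average is at least

$$\frac1{4A}\,\mathbb E\int_{|z|\le A-D}\big(|T_M(z)-z+D|+|T_M(z)-z-D|\big)\,dz\ \ge\ \mathbb E\big[D(1-D/A)_+\big]. \tag{4}$$

Letting $A\to\infty$ gives $R(\tau)\ge\mathbb ED$.

A nonnegative even convex loss satisfies $\ell(x+D)+\ell(x-D)\ge2\ell(D)$. The same argument bounds its minimax risk below by $\mathbb E\ell(D)$.

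### A.2 PROOF OF THEOREM 1

It remains to show that $J\le H$.

**From the program to a certificate.** Suppose the laws lie on $\{0,\dots,N\}$. Program (3) is feasible and bounded below, so it has an optimum. The extended penalties are nonnegative and $\lambda q_\phi$-Lipschitz. They satisfy $g_\phi(j)\le g_{\phi j}$, and

$$c_\phi(u)=\min_{j,k}\{g_{\phi j}+g_{\phi k}+\lambda q_\phi|u-(k-j)|\}.$$

This function is even, and it is at least $c_{\phi u}$ at each grid point. It is concave between consecutive integers and has slope $\lambda q_\phi$ beyond $N$. Since $\lambda\ge1$, Eq. (1) holds for all real $u$. Hence $J(\tau)$ is at most the value of the program.

**From the dual program to a hidden shift.** By linear programming duality, that value is the maximum of $\beta+\frac12\sum_u u\nu_u$ over $\beta,\nu_u,\pi_\phi(j,k,u)\ge0$ subject to

$$\sum_{j,k}\pi_\phi(j,k,u)=\nu_u,\qquad \frac12\sum_{k,u}\big[\pi_\phi(j,k,u)+\pi_\phi(k,j,u)\big]\le P_\phi(j),$$

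$$\beta+\frac12\sum_\phi q_\phi\sum_{j,k,u}\pi_\phi(j,k,u)\,|u-(k-j)|\le\tau .$$

For every $\phi$, the total slack in the second constraint is $1-\sum_u\nu_u$. Place this slack on the triples $(j,j,0)$ and increase $\nu_0$ accordingly. The second constraint becomes an equality, while the objective and budget are unchanged.

Draw $U\sim\nu$, and then draw $(j_\phi,k_\phi)$ from $\pi_\phi$ conditionally on $U$. Set

$$M_\phi=\frac{j_\phi+k_\phi}2,\qquad D=\frac U2+\beta .$$

The variable $M_\phi+\xi(k_\phi-j_\phi)/2$ has law $P_\phi$. It differs from $M_\phi+\xi D$ by at most $\beta+\frac12|U-(k_\phi-j_\phi)|$. Thus $(M,D)$ is feasible for $H(\tau)$, and $\mathbb ED$ is the value of the program. This proves the theorem on a grid.

**General laws.** Choose laws $P'_\phi$ on a common finite grid with $\sum_\phi q_\phi W_1(P_\phi,P'_\phi)\le\delta$. The Lipschitz property of certificates and the triangle inequality for $W_1$ give

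$$J_P(\tau')\le J_{P'}(\tau'+\delta)=H_{P'}(\tau'+\delta)\le H_P(\tau'+2\delta). \tag{5}$$

Hence $J(\tau')\le H(\tau)$ whenever $0\le\tau'<\tau$. The function $J$ is concave. It is finite because $g_\phi(z)=q_\phi|z|$ is a certificate with $\lambda=1$. It is therefore continuous at every $\tau>0$, which proves the claim there.

For $\tau=0$, choose $(M^i,D^i)$ feasible at budget $1/i$ with $\mathbb ED^i\ge J(0)-1/i$. The laws of $M^i_\phi+\xi D^i$ converge to $P_\phi$ in $W_1$, so they are uniformly integrable. Since $|M_\phi|+D=\max_\pm|M_\phi\pm D|$, the sequence $(M^i,D^i)$ is also uniformly integrable. Any weak subsequential limit is feasible at budget zero and has $\mathbb ED\ge J(0)$. □

### A.3 PROOF OF LEMMA 1

Consider a mixture of uniform laws on intervals, described by a finite measure $\gamma$ on centers and radii. Radius zero represents an atom. Define its profile by

$$e_\gamma(r)=\int_{\rho>r}(1-r/\rho)\,d\gamma,\qquad r>0 .$$

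The profile is continuous. For the mixture in the lemma, it equals $\Pr(\rho|V|>r)$.

**One step.** For $0<s<\rho$, almost everywhere,

$$\mathbf 1_{[-\rho,\rho]}=\tfrac12\big(\mathbf 1_{[-\rho,\rho-2s]}+\mathbf 1_{[-\rho+2s,\rho]}\big)+\tfrac12\big(\mathbf 1_{[\rho-2s,\rho]}+\mathbf 1_{[-\rho,-\rho+2s]}\big). \tag{6}$$

The first term carries a fraction $1-s/\rho$ of the mass. After normalization, it is the law of $M+\xi s$ with $M$ uniform on $[-(\rho-s),\rho-s]$. The second term consists of intervals of radius $s$ and carries the remaining fraction $s/\rho$.

Apply Eq. (6), translated to the appropriate center, to a fraction $\theta\in[0,1]$ of every interval of radius greater than $s$. Remove the first term. The removed measure has mass $\theta e_\gamma(s)$ and has the form $M+\xi s$. The remainder is again a mixture of intervals, which we call $\gamma'$. For $r\le s<\rho$,

$$\frac s\rho\Big(1-\frac rs\Big)=\Big(1-\frac r\rho\Big)-\Big(1-\frac s\rho\Big).$$

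Consequently,

$$e_{\gamma'}(r)=e_\gamma(r)-\theta e_\gamma(s)\qquad(0<r\le s). \tag{7}$$

At every smaller scale, the profile falls by exactly the mass removed.

**Finitely many values.** Suppose $D$ has positive values $s_1>\dots>s_k$ with probabilities $\alpha_1,\dots,\alpha_k$. The hypothesis and continuity give $\alpha_1+\dots+\alpha_i\le e_\gamma(s_i)$ for each $i$.

Remove mass $\alpha_i$ at scale $s_i$, starting with the largest scale. By Eq. (7), the mass available at step $i$ is $e_\gamma(s_i)-\sum_{j<i}\alpha_j\ge\alpha_i$, so every step is possible. On the final remainder, set $D=0$ and let $M$ follow that remainder. The pieces sum to $P$.

**General $D$.** Choose finitely valued $D_i\uparrow D$ and construct the corresponding $M_i$. The pairs $(M_i,D_i)$ are tight because $|M_i|\le|M_i+\xi D_i|+D_i$. Any weak subsequential limit has the required properties. □

If $P$ has a finite mean, then $M$ and $D$ are integrable, since $|M|+D=\max_\pm|M\pm D|$.

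### A.4 PROOF OF THEOREM 2

Each $e_\phi$ is integrable, since $e_\phi(r)\le\Pr(|\Delta_\phi|>r)$.

**The profile of a unimodal law.** Slicing the density horizontally writes $P_\phi$ as a mixture of uniform laws on nested closed intervals containing the mode. An atom at the mode is an interval of radius zero.

An interval of radius $r$ captures at most the fraction $\min\{1,r/\rho\}$ of a layer of radius $\rho$. By nesting, some interval of radius $r$ contains all the shorter layers and lies inside all the longer ones. It attains every bound simultaneously. Hence $e_\phi(r)=\Pr(\rho|V|>r)$.

**Lower bound.** Let $s(r)$ be the survival function of an integrable variable $D\ge0$. Use a common quantile variable to construct $D_\phi\le D$ with survival function $\min\{s,e_\phi\}$. By Lemma 1, we can draw $M_\phi$ given $D_\phi$ so that $M_\phi+\xi D_\phi\sim P_\phi$. Then

$$W_1\big(\mathcal L(M_\phi+\xi D),P_\phi\big)\le\mathbb E(D-D_\phi)=\int_0^\infty(s-e_\phi)_+\,dr .$$

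It follows that $R(\tau)\ge F(\tau)$, where

$$F(\tau)=\sup\Big\{\int s:\ \sum_\phi q_\phi\int(s-e_\phi)_+\le\tau\Big\}$$

and the supremum is over integrable survival functions. At $\tau=0$, the choice $s=\min_\phi e_\phi$ gives $F(0)\ge\Psi(0)$.

The function $F$ is concave and satisfies $\tau\le F(\tau)\le\tau+\sum_\phi q_\phi\int e_\phi$. At any $\tau>0$ it therefore has a supergradient $\lambda\ge1$. For every $s$, this gives

$$F(\tau)\ge\lambda\tau+\int\Big[s-\lambda\sum_\phi q_\phi(s-e_\phi)_+\Big]dr. \tag{8}$$

Let $s(r)$ be the smallest number such that $q\{\phi:e_\phi(r)\le s(r)\}\ge1/\lambda$. This function is nonincreasing and integrable, so it agrees almost everywhere with a survival function.

At each $r$, put $w_\phi=\lambda q_\phi$ where $e_\phi<s$, and $w_\phi=0$ where $e_\phi>s$. Distribute the remaining weight among the ties so that $w\in\mathcal W_\lambda$. The integrand in Eq. (8) then equals $\sum_\phi w_\phi e_\phi$. Hence $F(\tau)\ge\Psi(\tau)$.

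**Upper bound.** Fix $\lambda\ge1$ and a measurable minimizer $w(r)\in\mathcal W_\lambda$. Let $\mathcal I_\phi(r)$ be the leftmost closed interval of radius $r$ with maximal $P_\phi$-mass. Define

$$g^0_\phi(z)=2\int_0^\infty w_\phi(r)\mathbf 1\{z\notin\mathcal I_\phi(r)\}\,dr,\qquad f_\phi(u)=2\int_0^{|u|/2}w_\phi(r)\,dr .$$

Two points more than $2r$ apart cannot both lie in $\mathcal I_\phi(r)$. Therefore $g^0_\phi(z)+g^0_\phi(z')\ge f_\phi(z-z')$.

Set $g_\phi(z)=\inf_{z'}\{g^0_\phi(z')+\lambda q_\phi|z-z'|\}$. This function is finite, nonnegative, $\lambda q_\phi$-Lipschitz, and at most $g^0_\phi$. Since $f_\phi$ is also $\lambda q_\phi$-Lipschitz, we retain $g_\phi(z)+g_\phi(z+u)\ge f_\phi(u)$. Finally, $\sum_\phi f_\phi(u)=|u|$, so these penalties form a certificate. Equation (2) gives

$$R(\tau)\le\lambda\tau+2\int_0^\infty\sum_\phi w_\phi(r)e_\phi(r)\,dr .$$

Optimizing over $\lambda$ proves $R\le2\Psi$.

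**Sharpness.** Corollary 1(a) attains the lower bound. For the upper bound, take one view and $\tau=0$, with $P=\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$. Then $\Psi(0)=1/8$. Taking $M=D=X/2$ with $X\sim\mathrm{Unif}[0,1]$ gives $R(0)\ge1/4$. □

### A.5 PROOFS OF THE COROLLARIES

**Corollary 1(a).** Here $e_\phi(r)=\Pr(|\Delta_\phi-b_\phi|>r)$, which integrates to $\mu_\phi$. Because the profiles are ordered, the same $w$ minimizes at every $r$. Thus $\Psi=L$, while $\Psi\le R\le L$. For convex losses, hide a shift with survival function $\min_\phi e_\phi$ and use the last statement of Appendix A.1.

**Corollary 1(b) and (c).** Suppose $e_\phi(r)\ge\underline e(r/\mu_\phi)$ for a nonincreasing function $\underline e\ge0$ with integral $\kappa\le1$. These lower profiles are ordered by $\mu_\phi$, so the same argument gives $\Psi\ge\kappa L$.

In case (b), $e_\phi$ is convex and log-concave, with $e_\phi(0)=1$. Fix $r>0$ and write $\alpha=e_\phi(r)<1$. Use convexity on $[0,r]$, and the bound $e_\phi(x)\le\alpha^{x/r}$ for $x\ge r$. Then

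$$\mu_\phi\le\frac{r(1+\alpha)}2+\frac{r\alpha}{\log(1/\alpha)}\le\frac{r(1+\alpha)}{2(1-\alpha)} .$$

The last step uses $\log(1/\alpha)\ge2(1-\alpha)/(1+\alpha)$, and the logarithmic term is zero if $\alpha=0$. We may therefore take $\underline e(x)=(2-x)_+/(2+x)$, whose integral is $4\log2-2$.

In case (c), a log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász & Vempala, 2007, Lemma 5.5). Since $\mu_\phi\le\sigma_\phi$, we may take $\underline e(x)=(1-2x)_+$, whose integral is $1/4$. □

**Corollary 2.** Assume $Q=\max_\phi\|p'_\phi\|_1$ is finite, since otherwise the claim is trivial. Slice $p_\phi$ horizontally into the components of the sets $\{p_\phi>z\}$, and let $N(z)$ count these components. Banach's indicatrix formula gives

$$\mathbb E\rho^{-1}=2\int_0^\infty N(z)\,dz\le\|p'_\phi\|_1 .$$

The profile of this mixture is therefore at least $(1-Qr)_+$. Lemma 1 hides $D\sim\mathrm{Unif}[0,1/Q]$ in every view, so $R(0)\ge1/(2Q)$. Cauchy–Schwarz gives $\|p'_\phi\|_1\le\sqrt{I_\phi}$. □

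### A.6 PROOF OF THEOREM 3

An empirical distribution function has pointwise mean error at most $1/(2\sqrt n)$. Integrating over $[-B,B]$ and adding the rounding error gives the bound on $\mathbb E\eta$.

Let $\widehat R$ be the value of the empirical program. Changing the laws by $\eta$ changes the cost of a certificate by at most $\lambda\eta$. Together with concavity and $R(0)\ge0$, this gives

$$\lambda\tau\le\widehat R\le R(\tau+\eta)\le(1+\eta/\tau)R(\tau).$$

The true cost of the computed certificate is

$$\Gamma=\sum_\phi\int g_\phi\,dP_\phi+\lambda\tau\le\widehat R+\lambda\eta\le(1+\eta/\tau)^2R(\tau).$$

This proves (a) and the bound on $\lambda$.

**The sampled rule.** Put

$$b=\sum_\phi\inf g_\phi,\qquad G_\phi=\frac{g_\phi-\inf g_\phi}{q_\phi},\qquad C_\phi(u)=\inf_z[G_\phi(z)+G_\phi(z+u)].$$

Each $C_\phi$ is even and $\lambda$-Lipschitz, with $0\le C_\phi(u)\le\lambda|u|$. By Eq. (1), the mean $\overline C=\sum_\phi q_\phi C_\phi$ satisfies $\overline C(u)\ge|u|-2b$.

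For the sampled views, let $\widehat C=m^{-1}\sum_iC_{\phi_i}$ and define

$$\widehat b=\tfrac12\max_{0\le u\le B}\big[(1-\varepsilon)u-\widehat C(u)\big],\qquad \widehat S(v)=\frac{\widehat b+m^{-1}\sum_iG_{\phi_i}(a_{\phi_i}-v)}{1-\varepsilon}.$$

Then $\widehat S(v)+\widehat S(v')\ge|v-v'|$ on $\mathcal Y$. Apply the midpoint rule of Section 3.2 with candidates in $\mathcal Y$. Its error is at most $\widehat S(y)$, so

$$\mathbb E|\widehat y-y|\le\frac{\Gamma+\mathbb E\widehat b-b}{1-\varepsilon}. \tag{9}$$

**Concentration.** For iid nonnegative variables $Z_i$, the inequality $\exp(-z)\le1-z+z^2/2$ for $z\ge0$ yields

$$\Pr\Big(m^{-1}\sum_iZ_i<\mathbb EZ-x\Big)\le\exp\Big(-\frac{mx^2}{2\mathbb EZ^2}\Big).$$

Fix $u>0$ and take $Z_i=C_{\phi_i}(u)$, so that $\mathbb EZ^2\le\lambda u\overline C(u)$. Choose $x=\varepsilon\max\{u,\overline C(u)\}$. With failure probability at most $\exp(-m\varepsilon^2/(2\lambda))$, we obtain

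$$(1-\varepsilon)u-\widehat C(u)\le2b .$$

Take a union bound over the positive multiples of $\varepsilon\tau$ in $[0,B]$. By the choice of $m$, the total failure probability is at most $\varepsilon\tau/B$. The left side is $2\lambda$-Lipschitz and vanishes at zero, so $\widehat b\le b+\lambda\varepsilon\tau$ on the good event.

We always have $\widehat b\le B/2$. Hence $\mathbb E\widehat b\le b+2\varepsilon\lambda\tau\le b+2\varepsilon\Gamma$. Substituting in Eq. (9) proves (b). □

### A.7 PROOF OF THEOREM 4

**Lower bound.** Let $Z\sim\mathcal N(0,s^2I_d)$ with $s^{-2}=32\log(8Kd)$. Write $Z_{\phi j}$ for its coordinates in the frame of view $\phi$, and set

$$D_{\phi j}=|Z_{\phi j}|\,\mathbf 1\{|Z_{\phi j}|\le1/4\}.$$

The function $r\mapsto\Pr(|Z_{\phi j}|\le r)$ is concave and is at least $1/2$ at $r=1/4$. Hence $\Pr(D_{\phi j}>r)\le(1-2r)_+$. This is at most the miss probability of any unit-variance log-concave density, by the density bound in Appendix A.5.

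Use Lemma 1 to draw $M_{\phi j}$ given $D_{\phi j}$, with independent auxiliary randomness. For each $\phi$, the coordinates $M_{\phi j}+\operatorname{sign}(Z_{\phi j})D_{\phi j}$ are independent and have the prescribed laws. They define a shift $\Delta_\phi\sim P_\phi$.

Let $\mathcal E$ be the event that every $|Z_{\phi j}|$ is at most $1/4$. Then $\Pr(\mathcal E^c)\le2Kd\exp(-1/(32s^2))=1/4$. On $\mathcal E$, we have $\Delta_\phi=M_\phi+Z$ for every view. Both $\mathcal E$ and the joint law of $(M,Z)$ are invariant under $Z\mapsto-Z$.

Repeat the argument of Eq. (4) on $\mathcal E$, averaging $y$ over a growing cube. This gives

$$R_d\ge\mathbb E\big[\|Z\|\mathbf 1_{\mathcal E}\big]\ge\Big(\sqrt{2/\pi}-\tfrac12\Big)s\sqrt d\ge\frac1{20}\sqrt{\frac d{\log(8Kd)}} .$$

The middle step uses $\|Z\|\ge\|Z\|_1/\sqrt d$ and Cauchy–Schwarz on $\mathcal E^c$.

**Upper bound.** Let $k=\lfloor\log_5K\rfloor$, and split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. The unit sphere of each block has a $1/2$-net with at most $5^k\le K$ points. Choose $K$ block-diagonal orthonormal frames so that every net point occurs as a frame vector.

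Let $P_\phi$ be uniform on $[-\sqrt3,\sqrt3]^d$ in frame $\phi$. Return the point $v$ of least norm that is consistent with all observations. Then $|\langle v-y,\theta\rangle|\le2\sqrt3$ for every net point $\theta$. Each block of $v-y$ therefore has norm at most $4\sqrt3<7$, which proves the claim. □
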